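\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[inline]{enumitem}

\newtheorem{mechanism}{Mechanism}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\Dist}{Dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{On the Limits of Strategyproof Multi-winner Election Using Ranked Ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Strategyproof Multi-winner Election Using Ranked Ballots}
\institute{}
\maketitle

\begin{abstract}
We study strategyproof mechanisms, possibly randomized, that elect $w$ winners from the voters' rankings, where each voter cares only about her best elected candidate.
We show that when candidates are numerous, no such mechanism guarantees a group appreciably better representation than drawing $w$ voters by lot and electing their favorites.
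Precisely, once the number of candidates exceeds a bound depending only on $w$ and $\varepsilon$, there is for every $s$ a profile in which at least $s$ of the $n$ voters rank the same candidate first, and this candidate wins with probability at most $1-\binom{n-s}{w}/\binom nw+\varepsilon$.
No anonymity, neutrality, unanimity or efficiency is assumed.
In particular, no fixed number of seats lets a strategyproof mechanism always elect a candidate ranked first by $99\%$ of the voters.

We then turn to metric distortion, with the number of candidates unrestricted.
Against the best single candidate, the optimal ratio of a strategyproof $w$-winner mechanism is exactly $3-2w/n$.
Against the best committee, the optimal distortion of mechanisms that are strategyproof and ex post Pareto efficient is $2\sigma(\ln w+O(1))$, where $\sigma$ is the aspect ratio of the candidate set.
All three bounds are met by Random Sequential Dictator, which reads only first choices.
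\end{abstract}

\section{Introduction}
A central task of mechanism design without money is to find out what can be achieved when agents must have no reason to lie.
For elections with one winner, the answer is known.
The theorems of Gibbard and Satterthwaite \cite{gibbard73,gibbard77,satterthwaite} leave little besides letting one voter, possibly a random one, choose the outcome.

Multi-winner elections appear to offer more room.
In the model of Chamberlin and Courant \cite{cc}, and likewise in facility location, a voter is represented by her favorite member of the committee.
A mechanism can then remove a voter's incentive to lie by giving her one seat, and still use the other seats for the rest of the electorate.

Auricchio, Ren, Wang and Zhang \cite{source} studied this model in metric spaces when each voter names a single candidate.
They showed that strategyproofness forces the probability of a committee to depend only on the votes of its members.
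They also analyzed Random Sequential Dictator, which visits the voters in random order and elects the first $w$ distinct favorites.
Their first open question is what becomes possible when voters submit their top $k$ choices or a full ranking.

A small example shows why one may be hopeful.
With $2w$ candidates, split them into $w$ pairs and elect the majority winner of each pair.
This mechanism is strategyproof, and it always elects a candidate ranked first by a majority.
Random Sequential Dictator can miss a candidate ranked first by all but $w$ voters.
It is natural to expect that ten seats, or a thousand, would let some strategyproof mechanism always elect an overwhelming favorite, however many candidates run.
Without incentives, six seats already suffice to ensure that no candidate is preferred to the whole committee by a majority \cite{six}.

We show that this expectation is false, and we determine the best possible guarantee for every group size as the number of candidates grows.

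\subsection{Our Contribution and Technique Overview}
We first study representation.
If $w$ of the $n$ voters are drawn by lot and their favorites are elected, then a group of $s$ voters with a common favorite succeeds with probability at least
\[
\beta(n,s,w)=1-\binom{n-s}{w}\Big/\binom nw .
\]
We prove that with at least $\exp(\poly(w/\varepsilon))$ candidates, no strategyproof ranking mechanism guarantees more than $\beta(n,s,w)+\varepsilon$ (Theorem~\ref{thm:main}).
Thus, in large elections with many candidates, no supermajority of a fixed proportion below one can be sure of its favorite.
A group of $n/w$ voters, which deserves a seat under proportional representation, can be promised only about $1-1/e$ when $w$ is large.
Some lower bound on the number of candidates is necessary, and so is the hard limit on the committee size (Proposition~\ref{prop:needed}).

We then study distortion.
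With equally many candidates, every strategyproof ranking mechanism has a profile in which, with probability at least $1-\varepsilon$, all but at most $\max\{w,\varepsilon n\}$ voters prefer one fixed candidate to the entire committee (Theorem~\ref{thm:dom}).
This rules out the strategyproof selection of Condorcet winning sets of any fixed size.
It also gives the exact ratio $3-2w/n$ against the best single candidate.

Against the best committee, every strategyproof and ex post Pareto efficient ranking mechanism has distortion at least $1+2\sigma(1-1/w)H_w$ (Theorem~\ref{thm:lb}).
Here $H_w$ is the $w$-th harmonic number, $\sigma$ is the largest distance between two candidates divided by the smallest, and the numbers of voters and candidates are unrestricted.
Random Sequential Dictator achieves $1+2\sigma(1+H_w)$.
Within this class, therefore, rankings do not even improve the leading term.
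Theorem~\ref{thm:lb} is our only theorem that assumes efficiency, and we have not been able to remove the assumption.

Two ideas drive the proofs:
\begin{enumerate*}[label=(\roman*)]
\item a random profile in which every set of voters has many commonly acceptable candidates, each owned by one of these voters.
A voter can misreport so as to become the owner of all the candidates she shares with a given set, while barely changing the distribution of the profile.
Strategyproofness then implies that, with high probability, a voter who gets an acceptable candidate owns a member of the committee, so at most $w$ voters get one;
\item a counting argument, in which voters move a hidden common candidate to the top one at a time.
By (i), its chance of election grows no faster than under drawing by lot.
\end{enumerate*}

\subsection{Related Work}
For one winner, Gibbard \cite{gibbard77} showed that every strategyproof mechanism is a mixture of mechanisms that depend on one voter or choose between two candidates.
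The case $w=1$ of Theorem~\ref{thm:main} can be derived from this decomposition.
Beno\^it \cite{benoit} showed that strategyproofness conflicts with always choosing the favorite of all but one voter, and Lederer \cite{lederer} gave quantitative versions for restricted sets of utilities.
We know of no comparable decomposition for committees in our model, and our proofs do not use one.

Distortion goes back to Procaccia and Rosenschein \cite{pr}, and its metric version to Anshelevich et al.\ \cite{abeps}.
Random Dictator has distortion $3-2/n$ \cite{ap}, while manipulable rules can stay below $3$ \cite{crww}.
Feldman et al.\ \cite{ffg} compared strategyproof single-winner mechanisms that receive favorites, rankings and locations.

\emph{Multi-winner setting.}
The closest work is \cite{source}, from which we take the model and the parameter $\sigma$.
It bounds the distortion of Random Sequential Dictator by $1+4\sigma$ for $w=2$ and by $1+2(n-w)\sigma$ for larger $w$.
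It also gives a lower bound of order $\sigma$ for single-candidate ballots, and an upper bound of $1+2\sigma$ without strategyproofness.
Chen et al.\ \cite{clw} treated the case of a single loser, and Caragiannis et al.\ \cite{csv} studied rankings without incentives.
Banihashem et al.\ \cite{bicriteria} compared a committee with the best single candidate.
By a result of Cai et al.\ \cite{cai}, a deterministic committee of constant size achieves a ratio bounded below $3$ in this comparison.
Condorcet winning sets were introduced by Elkind et al.\ \cite{els}, and sets of constant size always exist \cite{six,jmw}.

The classical impossibility theorems for sets of winners allow more manipulations than we do.
Duggan and Schwartz \cite{ds} require immunity to voters who judge a set by its worst member as well as to those who judge it by its best.
\"Ozyurt and Sanver \cite{os} consider voters who also care about members other than the best.
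Peters \cite{peters} showed that proportionality conflicts with strategyproofness for approval ballots, where every approved member matters.
Aziz and Monnot \cite{am} study efficient and strategyproof committees under several set extensions, including ours.
Meir et al.\ \cite{mst} prove an optimality result for selection by lot in a different model, where the selected voters decide binary issues.

\section{Preliminaries}
There is a set $N=\{1,\dots,n\}$ of voters and a set $M$ of $m$ candidates, all located in a metric space with distance $d$.
A \emph{committee} is a set of $w$ candidates, where $w<\min\{n,m\}$.
The cost of a committee $C$ for a voter at $x_i$ is $\min_{y\in C}d(x_i,y)$, and $\SC(C)$ is the sum of the voters' costs.
We write $d_{\max}$ and $d_{\min}>0$ for the largest and smallest distances between distinct candidates, and $\sigma=d_{\max}/d_{\min}$.

Each voter submits a strict ranking $R_i$ of $M$.
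It is \emph{consistent} with her position if it lists the candidates by nondecreasing distance.
A \emph{ranking mechanism} $f$ maps each profile $R=(R_1,\dots,R_n)$ to a random committee $f(R)$, and it does not see any positions.
Mechanisms with single-candidate or top-$k$ ballots are special cases.
The mechanism is \emph{strategyproof} if a consistent ranking minimizes a voter's expected cost, whatever the positions and the other reports are.
It is \emph{efficient} if it never outputs a committee $C$ for which some other committee gives every voter a best member that she ranks at least as high as in $C$, and gives some voter one that she ranks higher.

The \emph{distortion} $\Dist_\sigma(f)$ is the supremum of $\mathbb E[\SC(f(R))]/\min_C\SC(C)$ over all $n$ and $m$, all positions with ratio $\sigma$, and all consistent profiles, with $0/0=1$.

A \emph{prefix} of a ranking is the set of its first $k$ candidates, for some $k\ge0$.
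For $T\subseteq M$, let $\mu_R(T)=\Pr[f(R)\cap T=\emptyset]$.
The following standard reformulation is the only way in which we use strategyproofness.

\begin{lemma}\label{lem:sp}
A ranking mechanism is strategyproof if and only if $\mu_R(T)\le\mu_{R'}(T)$ whenever $T$ is a prefix of $R_i$ for every voter $i$ with $R_i\ne R_i'$.
\end{lemma}

\begin{proof}
Given any candidate positions, we can place a voter at distance $d_{\max}$ from each candidate in $T$ and $d_{\max}+d_{\min}$ from each other candidate.
Her expected cost is $d_{\max}+d_{\min}\mu_R(T)$, and every ranking with prefix $T$ is consistent with her position.
This gives the inequality when one voter changes her report.
For several voters, change their reports one at a time.
Conversely, a voter's expected cost is a constant plus a nonnegative combination of the values $\mu_R(T)$ over her true prefixes $T$. \qed
\end{proof}

In particular, if we require a block of voters to submit a common ranking and regard the block as one voter, the resulting mechanism is again strategyproof.

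\section{Representation With Strategyproofness}\label{sec:rep}
This section determines what a strategyproof mechanism can promise to a group of voters with a common favorite.
We begin with the impossibility.

\begin{theorem}\label{thm:main}
For every $w\ge1$ and $\varepsilon\in(0,1)$ there is $m_0\le\exp(\poly(w/\varepsilon))$ with the following property.
Let $m\ge m_0$, $n>w$ and $1\le s\le n$.
Every strategyproof ranking mechanism has a profile in which at least $s$ voters rank the same candidate first, and this candidate is elected with probability at most $\beta(n,s,w)+\varepsilon$.
\end{theorem}

The proof uses a random candidate profile, in which each candidate receives an integer score from each voter.

\begin{definition}[Candidate Profile I]
Given $n\ge2$ and $\eta\in(0,1)$, let $\delta=\eta/2^{n+1}$, and let $J$ be the least integer with $(1+\eta/2)^{-(J-1)}\le\delta$.
Set
\[
L=n(J+1),\qquad \Lambda=\lceil (L+1)^n3^{L+1}/\delta\rceil,\qquad m_1=2(L+1)^n\Lambda^n3^{nL}.
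\]
A \emph{type} is a vector $\theta\in\{0,\dots,L\}^n$ whose nonzero entries are pairwise distinct.
Its support is $\supp\theta=\{i:\theta_i>0\}$.
For $\theta\ne0$ let
\[
\lambda(\theta)=\Lambda^{\,n+1-|\supp\theta|}\;3^{\theta_1+\dots+\theta_n}.
\]
Let $K$ be a set of at least $m_1$ candidates.
Each $y\in K$ receives a type $\tau(y)$ as follows.
\begin{enumerate}
\item For every nonempty $S\subseteq N$, independently draw $r_S\in\{0,\dots,J-1\}$ with $\Pr[r_S=r]$ proportional to $(1+\eta/2)^{-r}$.
The \emph{height} of $S$ is $h_S=n+(n-|S|)J+r_S$.
\item A nonzero type $\theta$ is \emph{active} if none of its entries exceeds $h_{\supp\theta}$.
Each active type independently receives a count that is uniform in $\{\lambda(\theta),\dots,2\lambda(\theta)-1\}$.
The other nonzero types have count $0$, and the zero type takes the remaining candidates.
\item The map $\tau$ is uniform among the assignments with these counts.
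\end{enumerate}
We call $\tau_i(y)$ the \emph{score} of $y$ for voter $i$.
She \emph{accepts} $y$ if $\tau_i(y)>0$.
She \emph{owns} $y$ if, in addition, $\tau_i(y)$ is the largest entry of $\tau(y)$.
\end{definition}

The counts of the nonzero types add up to at most $m_1$, and $m_1\le\exp(\poly(n/\eta))$.
Every candidate has at most one owner.
All heights lie between $n$ and $L$, and every possible height of a smaller set exceeds every possible height of a larger set.
The type $(1,2,\dots,n)$ is always active, so at least $\Lambda$ candidates have it, and everyone accepts them.

The construction uses two familiar devices.
The heights have a distribution that is almost invariant under a shift, and small counts are masked by the noise in much larger ones.
The masking lets a single voter imitate an increase of one height.

\begin{lemma}\label{lem:couple}
Fix $i\in S\subseteq N$ and all heights other than $h_S$.
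Let $h$ and $h+1$ be possible values of $h_S$, and let $\tau$ and $\tau'$ be distributed as Candidate Profile I conditioned on $h_S=h$ and $h_S=h+1$, respectively.
They can be coupled so that, with probability at least $1-\delta$, every $y\in K$ satisfies the following:
\begin{enumerate}[label=(\roman*)]
\item $\tau_l(y)=\tau'_l(y)$ for all $l\ne i$;
\item if $\tau(y)\ne\tau'(y)$, then each of these two types has support $S$ or $S\setminus\{i\}$;
\item if $\tau(y)$ has support $S$, then $\tau'_i(y)=h+1$.
\end{enumerate}
\end{lemma}

The coupling is constructed in the appendix.
It yields our main tool, which says that in this profile a voter almost never benefits from the committee without owning a member.
The statement allows additional candidates outside $K$.

\begin{lemma}\label{lem:own}
Let $f$ be a strategyproof ranking mechanism on $M\supseteq K$, and draw $\tau$ from Candidate Profile I.
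Suppose that the ranking of each voter $i$ is a function of her own scores.
Suppose also that there are fixed sets $U_i\subseteq M\setminus K$ such that $U_i\cup\{y\in K:\tau_i(y)\ge t\}$ is a prefix of her ranking for every $t>n$.
Let $C$ be the elected committee.
Then for each voter $i$, the following event has probability at most $\eta$: $C$ avoids $U_i$, some member of $C\cap K$ is accepted by $i$, and no member of $C\cap K$ is owned by $i$.
\end{lemma}

\begin{proof}
Fix $i$.
If she accepts some member of $C\cap K$, let her \emph{representative} be the member of $C\cap K$ to which she gives the highest score, with ties broken in a fixed order.
For $S\ni i$, let $E_S$ be the event that $C$ avoids $U_i$ and her representative exists and has support $S$.
Let $O_S\subseteq E_S$ be the event that she also owns it.
We claim that whenever $h$ and $h+1$ are possible values of $h_S$,
\begin{equation}\label{eq:shift}
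\Pr[E_S\mid h_S=h]\le\Pr[O_S\mid h_S=h+1]+\delta .
\end{equation}

Fix the other heights, and consider a pair $\tau,\tau'$ that satisfies (i)--(iii) of Lemma~\ref{lem:couple}.
By (i), the corresponding profiles $R$ and $R'$ differ only in the ranking of $i$.
Define
\begin{align*}
A&=U_i\cup\{y\in K:\tau_i(y)\ge h+1\},\\
X&=\{y\in K:\supp\tau'(y)=S,\ \tau'_i(y)=h+1\}.
\end{align*}
Types with support $S$ have entries at most $h$ under $\tau$, and at most $h+1$ under $\tau'$.
Together with (ii), this gives
\[
U_i\cup\{y\in K:\tau'_i(y)\ge h+1\}=A\cup X .
\]
Since $h+1>n$, the set $A$ is a prefix of $R_i$ and $A\cup X$ is a prefix of $R_i'$.
Lemma~\ref{lem:sp} gives $\mu_R(A)\le\mu_{R'}(A)$ and $\mu_{R'}(A\cup X)\le\mu_R(A\cup X)$.
Subtracting, we obtain
\begin{equation}\label{eq:AX}
\Pr[f(R)\text{ avoids }A\text{ and meets }X]\le\Pr[f(R')\text{ avoids }A\text{ and meets }X].
\end{equation}

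If $E_S$ occurs under $\tau$, the representative has score at most $h$, so the committee avoids $A$.
By (i) and (iii), the representative lies in $X$.
Hence $E_S$ implies the event on the left of \eqref{eq:AX}.
The event on the right implies that the committee avoids $U_i$ and that the representative under $\tau'$ lies in $X$.
Voter $i$ owns every candidate in $X$, because the nonzero entries of its type are distinct and at most $h+1$.
Hence this event implies $O_S$.
Averaging over the coupling and the other heights proves \eqref{eq:shift}.

The largest value of $h_S$ has probability at most $\delta$.
Every other possible value $h$ satisfies $\Pr[h_S=h]=(1+\eta/2)\Pr[h_S=h+1]$.
So \eqref{eq:shift} gives
\[
\Pr[E_S]\le(1+\eta/2)\Pr[O_S]+2\delta .
\]
There are $2^{n-1}$ sets $S\ni i$, and the events $O_S$ are disjoint.
Therefore $\sum_S\Pr[E_S\setminus O_S]\le\eta/2+2^n\delta=\eta$.
The event in the statement is contained in $\bigcup_S(E_S\setminus O_S)$. \qed
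\end{proof}

We can now prove Theorem~\ref{thm:main}.
The argument below needs $\exp(\poly(n/\varepsilon))$ candidates.
The appendix removes the dependence on $n$ by merging voters into blocks.

\begin{proof}[of Theorem~\ref{thm:main}]
If $s>n-w$, then $\beta(n,s,w)=1$ and there is nothing to prove.
So let $s\le n-w$, put $\eta=\varepsilon/n$, and suppose that $m>m_1$.

Choose $c\in M$ uniformly at random and give it the type $(1,2,\dots,n)$.
Draw Candidate Profile I on $K=M\setminus\{c\}$.
Each voter ranks $M$ by decreasing score, with ties broken by a fixed order of $M$.
For $Y\subseteq N$, let $R^Y$ be the profile in which the voters of $Y$ then move $c$ to the first place.
Define
\[
F(Y)=\Pr[c\notin f(R^Y)],
\]
where the probability is over $c$, $\tau$ and the mechanism.
Let $F_r$ be the average of $F(Y)$ over the sets $Y$ of size $r$.

The profile $R^\emptyset$ is determined by the types of the candidates in $M$.
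Given these types, $c$ is uniform among more than $\Lambda$ candidates of type $(1,\dots,n)$.
Hence
\begin{equation}\label{eq:start}
F_0\ge1-w/\Lambda\ge1-\eta .
\end{equation}

Fix $Y$ of size $r<s$, and let $C=f(R^Y)$.
Call a voter $i\notin Y$ \emph{served} if she accepts a member of $C\cap K$.
All scores of $c$ are at most $n$.
So for each fixed $c$, Lemma~\ref{lem:own} applies with $U_i=\{c\}$ for $i\in Y$ and $U_i=\emptyset$ otherwise.
At most $w$ voters own a member of $C\cap K$, and thus
\begin{equation}\label{eq:served}
\sum_{i\notin Y}\Pr[c\notin C,\ i\text{ is served}]\le wF(Y)+(n-r)\eta .
\end{equation}

For $i\notin Y$, let $T_i$ consist of $c$ and the candidates of $K$ that she accepts.
This is a prefix of $R_i^Y$, so Lemma~\ref{lem:sp} gives
\begin{align*}
F(Y\cup\{i\})&\ge\mathbb E\bigl[\mu_{R^{Y\cup\{i\}}}(T_i)\bigr]\ge\mathbb E\bigl[\mu_{R^Y}(T_i)\bigr]\\
&=F(Y)-\Pr[c\notin C,\ i\text{ is served}].
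\end{align*}
We average over $i\notin Y$ and over $Y$, and use \eqref{eq:served}, to get
\[
F_{r+1}\ge\Bigl(1-\frac{w}{n-r}\Bigr)F_r-\eta .
\]
The factor in parentheses lies in $[0,1]$.
Starting from \eqref{eq:start}, we conclude that
\[
F_s\ge\prod_{r=0}^{s-1}\frac{n-r-w}{n-r}-(s+1)\eta\ge\binom{n-s}{w}\Big/\binom nw-\varepsilon .
\]
For some choice of $c$, $\tau$ and $Y$ with $|Y|=s$, the probability that $c$ is not elected is at least this average. \qed
\end{proof}

The bound is matched by the mechanism of \cite{source}.

\begin{mechanism}[Random Sequential Dictator]
Visit the voters in a uniformly random order and elect the favorite of each, until $w$ distinct candidates are elected.
If the voters run out first, fill the remaining seats arbitrarily.
\end{mechanism}

\begin{proposition}\label{prop:rsd}
Random Sequential Dictator is strategyproof and efficient.
It elects a candidate ranked first by at least $s$ voters with probability at least $\beta(n,s,w)$.
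\end{proposition}

\begin{proof}
Fix the order.
A voter who is reached gets her favorite by being truthful, and a voter who is not reached has no influence.
For efficiency, either every voter gets her favorite, or every member is the favorite of some voter and cannot be removed without harming her.
Finally, the favorites of the first $w$ voters are always elected. \qed
\end{proof}

\begin{corollary}\label{cor:major}
Let $0<\alpha<1$ and $n\ge2w/(1-\alpha)$.
If $m$ is large enough in terms of $w$ and $\alpha$, no strategyproof ranking mechanism elects with certainty every candidate ranked first by at least $\alpha n$ voters.
For any $n>w$, if $m$ is large enough in terms of $n$, even $n-w$ first places cannot guarantee election.
\end{corollary}

\begin{proof}
For $s=\lceil\alpha n\rceil$ we have $1-\beta(n,s,w)\ge\bigl(\frac{n-s-w+1}{n}\bigr)^w\ge\bigl(\frac{1-\alpha}2\bigr)^w$.
For $s=n-w$ we have $1-\beta(n,s,w)=1/\binom nw$.
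In each case, apply Theorem~\ref{thm:main} with a smaller $\varepsilon$. \qed
\end{proof}

We close the section by showing that rankings do have power once either hypothesis of Theorem~\ref{thm:main} is relaxed.
The proof is in the appendix.

\begin{proposition}\label{prop:needed}
\begin{enumerate}[label=(\roman*)]
\item If $m\le2w$, a deterministic strategyproof ranking mechanism always elects a candidate ranked first by a majority.
\item If the committee size may vary, a strategyproof ranking mechanism elects every candidate ranked first by at least two voters, using at most $2n/3$ seats in expectation.
\end{enumerate}
\end{proposition}

In contrast to (ii), with a hard limit of $2n/3$ seats and enough candidates, Theorem~\ref{thm:main} gives a profile in which such a candidate loses with probability about $1/9$ or more, for large $n$.

\section{Distortion With Strategyproofness}\label{sec:dist}
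We now compare the elected committee first with a single candidate, and then with the best committee.
The first comparison rests on an ordinal statement.

\begin{theorem}\label{thm:dom}
For every $w\ge1$ and $\varepsilon\in(0,1)$ there is $m_0\le\exp(\poly(w/\varepsilon))$ with the following property.
Let $m\ge m_0$ and $n>w$.
Every strategyproof ranking mechanism has a profile and a candidate $c$ such that, with probability at least $1-\varepsilon$, all but at most $\max\{w,\varepsilon n\}$ voters rank $c$ above every elected candidate.
\end{theorem}

\begin{proof}
Let $n_0=\lceil2w/\varepsilon\rceil$.
If $n\le n_0$, take the random profile $R^\emptyset$ from the proof of Theorem~\ref{thm:main}, now with $\eta=\varepsilon/(n+1)$.
By \eqref{eq:start} and Lemma~\ref{lem:own}, with probability at least $1-\varepsilon$ the candidate $c$ is not elected and every served voter owns a member.
Then at most $w$ voters are served, and all others rank $c$ above every member.
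Fix $c$ and $\tau$ for which this event has conditional probability at least $1-\varepsilon$.

If $n>n_0$, split the voters into $n_0$ nonempty blocks of size at most $2n/n_0$, and apply the first case to the blocks.
Any $w$ blocks contain at most $\varepsilon n$ voters. \qed
\end{proof}

A committee is a \emph{Condorcet winning set} if each candidate is ranked above all its members by fewer than half of the voters.
Taking $\varepsilon=1/3$, we see that no strategyproof ranking mechanism always returns one when $n>2w$ and $m$ is large in terms of $w$.
The metric consequence is as follows.

\begin{corollary}\label{cor:three}
Fix $n>w$.
For every strategyproof ranking mechanism, the supremum of $\mathbb E[\SC(f(R))]/\min_{y\in M}\SC(\{y\})$ over all $m$, positions and consistent profiles is at least $3-2w/n$, even when $\sigma=1$.
For Random Sequential Dictator it equals $3-2w/n$.
\end{corollary}

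\begin{proof}
Apply Theorem~\ref{thm:dom} with $\varepsilon\le w/n$.
Put each voter at distance $1$ from $c$ and from the candidates she ranks above $c$, and at distance $3$ from the other candidates.
Any two voters, and any two candidates, are at distance $2$.
This is a metric consistent with the profile, and $\SC(\{c\})=n$.
With probability at least $1-\varepsilon$, the committee costs at least $3n-2w$.
Now let $\varepsilon\to0$.

For the upper bound, let $y$ be any candidate and let $j$ be the first voter in the random order.
Each voter $i$ among the first $w$ pays at most $d(x_i,y)$.
Every other voter $i$ is within $d(x_i,y)+2d(x_j,y)$ of the favorite of $j$.
Since $\mathbb E[d(x_j,y)]=\SC(\{y\})/n$, the ratio is at most $1+2(n-w)/n$. \qed
\end{proof}

We turn to the distortion against the best committee.

\begin{theorem}\label{thm:lb}
Let $w\ge2$ and $\sigma\ge1$.
Every strategyproof and efficient ranking mechanism $f$, defined for all $n$ and $m$, satisfies
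\[
\Dist_\sigma(f)\ge1+2\sigma\Bigl(1-\frac1w\Bigr)H_w .
\]
\end{theorem}

The idea is that efficiency turns the inequality \eqref{eq:served} into an approximate equality.
The resulting linear equations have a unique solution, which is that of Random Sequential Dictator.
This step extends the argument that singles out Random Dictator for $w=1$ in \cite{source}.
We need a second candidate profile.

\begin{definition}[Candidate Profile II]
Given $n$ and $\eta$, take $2n$ \emph{labels}, grouped into $n$ pairs of \emph{twins}.
Draw Candidate Profile I on a set $K$, with the labels in the role of voters.
Add a candidate $c$, owned by no label, and for each label $\ell$ a candidate $t_\ell$, owned by $\ell$.
The ranking $\rho_\ell$ lists, in this order:
$t_\ell$; the candidates of $K$ accepted by $\ell$, by decreasing score; $c$; the rest of $K$; the candidate $t_{\ell'}$ of the twin $\ell'$; and all remaining candidates.
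Ties are broken in a fixed order.
\end{definition}

A \emph{configuration} $\mathcal B$ is a family of disjoint nonempty blocks of voters, carrying distinct labels.
In its profile, the voters of a block with label $\ell$ report $\rho_\ell$, and the voters outside the blocks rank $c$ first.
Let $G(\mathcal B)$ be the probability, over $\tau$ and the mechanism, that $c$ is not elected.
By Lemma~\ref{lem:sp}, it does not depend on how the outside voters order the other candidates.

A block is \emph{served} if the committee contains a candidate that it ranks above $c$.
For $B\in\mathcal B$, let $u(\mathcal B,B)$ be the probability that $c$ is not elected and $B$ is not served.
We write $\mathcal B-B$ for the configuration without $B$.

\begin{lemma}\label{lem:eq}
Let $f$ be strategyproof and efficient, and let $\mathcal B$ have $k>w$ blocks. Then
\begin{enumerate}[label=(\roman*)]
\item $0\le G(\mathcal B-B)-u(\mathcal B,B)\le n\eta$ for every $B\in\mathcal B$;
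\item $\bigl|\sum_{B\in\mathcal B}u(\mathcal B,B)-(k-w)G(\mathcal B)\bigr|\le n^2\eta$;
\item $G(\mathcal B)\ge1-n\eta$ if the blocks cover $N$.
\end{enumerate}
\end{lemma}

The lemma follows from Lemma~\ref{lem:own}, and its proof is in the appendix.

\begin{proof}[of Theorem~\ref{thm:lb}]
Fix an integer $b\ge2$ and let $n=wb+1$.
Constants in $O(\eta)$ may depend on $n$ and $w$, but not on $m$ or $f$.

\textbf{Step 1, a linear system.}
Consider the multisets $a=\{a_1,\dots,a_k\}$ of positive integers with $k\ge w$ and sum at most $n$, excluding those with $k=w$ and sum $n$.
Let $\bar G(a)$ be the expectation of $G(\mathcal B)$ when we choose disjoint blocks of these sizes uniformly, and give them uniformly random labels from distinct twin pairs.
Deleting the $j$-th block yields the distribution that belongs to $a_{-j}$, the multiset without $a_j$.
By Lemma~\ref{lem:eq}, $\bar G$ satisfies the following equations in the unknown function $Q$, up to errors $O(\eta)$:
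\begin{equation}\label{eq:system}
\begin{aligned}
\textstyle\sum_{j=1}^kQ(a_{-j})&=(k-w)\,Q(a)&&\text{if }k>w,\\
Q(a)&=1&&\text{if }k>w\text{ and }\textstyle\sum_ja_j=n.
\end{aligned}
\end{equation}

An exact solution is obtained as follows.
Order the voters uniformly at random, and let $Q(a)$ be the probability that $w$ different blocks appear before any outside voter.
Then $Q(a_{-j})$ is the probability that this happens and block $j$ is not among the first $w$ blocks.
Exactly $k-w$ blocks are not among them, so \eqref{eq:system} holds.

This solution is unique.
Let $D$ be the difference of two solutions.
By induction on $k$, the first equation shows that $D(a)$ is the sum of $D$ over the $\binom kw$ choices of $w$ entries of $a$.
It therefore suffices to prove $D(a)=0$ when $k=w$, which we do by induction on the number of entries larger than $1$.
Extend $a$ by ones to a multiset $a^+$ with sum $n$.
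It has more than $w$ entries, so $D(a^+)=0$.
Each choice of $w$ entries of $a^+$ either equals $a$ or has fewer entries larger than $1$.
Hence $D(a^+)$ is a positive multiple of $D(a)$, and $D(a)=0$.

The system is finite and has a unique solution, so $\bar G(a)=Q(a)+O(\eta)$ for all $a$.

\textbf{Step 2, a hard profile.}
Partition $N$ uniformly into a block $B_0$ of size $1$ and blocks $B_1,\dots,B_w$ of size $b$.
Give $B_1,\dots,B_w$ uniformly random labels from distinct pairs, and give $B_0$ the twin of the label of $B_1$.
Call this configuration $\mathcal B$.
Then $\mathcal B-B_0$ has the distribution defining $\bar G(b,\dots,b)$, and $\mathcal B-B_1$ has the distribution defining $\bar G(1,b,\dots,b)$, where both multisets have $w$ entries.

Let $q=Q(1,b,\dots,b)$.
By \eqref{eq:system} and the description of $Q$,
\begin{equation}\label{eq:q}
wq=1-Q(b,\dots,b)=1-\prod_{j=1}^w\frac{jb}{jb+1}.
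\end{equation}
Parts (ii) and (iii) of Lemma~\ref{lem:eq} give $\sum_{j=0}^wu(\mathcal B,B_j)\ge1-O(\eta)$.
Applying part (i) to $B_0$ and $B_1$, we obtain
\begin{equation}\label{eq:lost}
\mathbb E\Bigl[\sum_{j=2}^wu(\mathcal B,B_j)\Bigr]\ge1-Q(b,\dots,b)-q-O(\eta)=(w-1)q-O(\eta).
\end{equation}

\textbf{Step 3, the metric.}
Call $t_\ell$ \emph{far} unless $\ell$ is the label of $B_0$ or $B_1$, and call all other candidates \emph{near}.
Near candidates are at distance $1$ from one another, and at distance $1/2$ from an additional point $o$.
A far candidate is at distance $\sigma$ from every other point.
This is a metric, and its candidate ratio is $\sigma$.

Place the voter of $B_0$ at $o$, and place every other voter at her favorite.
The blocks $B_0$ and $B_1$ rank all near candidates above all far ones.
Each other block is equally distant from all candidates except its favorite.
So the profile is consistent with these positions.

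The optimal social cost is $1/2$, attained by the favorites of $B_1,\dots,B_w$.
In any committee the voter at $o$ pays at least $1/2$, and an unserved block $B_j$ with $j\ge2$ pays $\sigma b$.
By \eqref{eq:lost}, some choice of $\mathcal B$ and $\tau$ has ratio at least $1+2\sigma b\bigl((w-1)q-O(\eta)\bigr)$.
Let $\eta\to0$, and then let $b\to\infty$.
By \eqref{eq:q} we have $bq\to H_w/w$, which proves the theorem. \qed
\end{proof}

For the matching upper bound we adapt the induction that Arthur and Vassilvitskii \cite{av} used for $k$-means++.
The short proof is in the appendix.

\begin{proposition}\label{prop:ub}
The distortion of Random Sequential Dictator is at most $1+2\sigma(1+H_w)$.
\end{proposition}

The optimal distortion of strategyproof and efficient ranking mechanisms is therefore $2\sigma(\ln w+O(1))$.
Electing the $w$ candidates with the most first places is efficient and has distortion at most $1+2\sigma$ \cite{source}.
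Among efficient mechanisms, the factor $\ln w$ is thus due to incentives, and longer ballots do not remove it.

\section{Conclusion and Future Work}
With a fixed number of seats and a growing number of candidates, drawing voters by lot gives groups of every size the best guarantee available to a strategyproof ranking mechanism.
It is also optimal against the best single candidate.
Among efficient mechanisms, its sequential version has optimal distortion up to an additive $O(\sigma)$.

Three questions remain.
The first is the number of candidates at which the impossibility begins.
A majority favorite can always be elected when $m\le2w$, while our proof needs $m$ to be exponential in a polynomial of $w$.
The second is whether Theorem~\ref{thm:lb} holds without efficiency, or whether a mechanism can reach distortion $O(\sigma)$ by sometimes wasting seats.
The third concerns mechanisms that receive locations or cardinal utilities.
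Lemma~\ref{lem:sp} does not apply to them, and our results do not cover them.

\clearpage
\appendix
\section*{APPENDIX}

\section{Missing proofs in Section~\ref{sec:rep}}

\begin{proof}[of Lemma~\ref{lem:couple}]
We partition the types into classes.
For each type $\xi$ with support $S\setminus\{i\}$, the \emph{fiber} of $\xi$ is the class consisting of $\xi$ and all types $\xi+te_i$ with $t\ge1$, where $e_i$ is the $i$-th unit vector.
If $S=\{i\}$, there is a single fiber, that of $\xi=0$.
Every type outside the fibers forms a class by itself.

\textbf{Coupling the counts.}
The two experiments have the same active types, apart from those with support $S$.
Draw the counts of the types with support $S$ independently in the two experiments.
Use identical counts for all nonzero types outside the fibers.
If $S=\{i\}$, the single fiber contains all the remaining candidates, so its total count is the same in both experiments.

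Now let $|S|\ge2$.
For a fiber with base $\xi$, let $z$ and $z'$ be the total counts of its types with support $S$ in the two experiments.
Since $h_{S\setminus\{i\}}>h+1$, the fiber contains no active type if $\xi$ is inactive.
If $\xi$ is active, then
\[
0\le z,z'\le\sum_{t=1}^{L}2\cdot3^t\,\frac{\lambda(\xi)}{\Lambda}<\frac{3^{L+1}}{\Lambda}\,\lambda(\xi).
\]
Given $z$ and $z'$, the two totals of the fiber are uniform on intervals of $\lambda(\xi)$ integers, shifted against each other by $|z-z'|$.
We can therefore draw the two counts of $\xi$ so that the totals differ with probability at most $3^{L+1}/\Lambda$.
We do so independently for each $\xi$.
All fiber totals then agree, except with probability at most $(L+1)^n3^{L+1}/\Lambda\le\delta$.
When they agree, so do the counts of the zero type.

\textbf{Coupling the assignments.}
If some totals differ, complete the two experiments independently.
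Otherwise, use one uniformly random assignment of the candidates to the classes with these totals, and one uniformly random order of the candidates within each fiber.
In each experiment, hand out the types of a fiber along this order, by decreasing $i$-th entry and according to that experiment's counts.
Given its counts, each of $\tau$ and $\tau'$ is uniform, as required.
Every candidate is in the same class in both experiments, which gives (i) and (ii).

For (iii), take a fiber with base $\xi$ in which $z>0$ candidates have support $S$ under $\tau$.
They are the first $z$ candidates in the order.
All entries of $\xi$ are at most $h$, so $\theta=\xi+(h+1)e_i$ is a type, and it is active in the second experiment.
There it has the largest $i$-th entry in the fiber, so it is given to at least the first $\lambda(\theta)$ candidates.
Finally,
\[
z\le\sum_{t=1}^h2\cdot3^{\,t-(h+1)}\lambda(\theta)<\lambda(\theta).
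\]
Hence all $z$ candidates have type $\theta$ under $\tau'$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}, independence of $n$]
Let $n_0=\lceil2w(w+3)/\varepsilon\rceil$.
If $n<n_0^2$, the proof in Section~\ref{sec:rep} already needs only $\exp(\poly(w/\varepsilon))$ candidates.

Suppose that $n\ge n_0^2$, and let $\alpha=s/n$.
Split the voters into $n_0$ blocks, each of size at least $b=\lfloor n/n_0\rfloor\ge(1-1/n_0)\,n/n_0$.
Let $s'=\min\{n_0,\lceil s/b\rceil\}$.
Any $s'$ blocks contain at least $s$ voters, and $s'/n_0\le\alpha+3/n_0$.

Apply the proof in Section~\ref{sec:rep} to the mechanism on the $n_0$ blocks, with group size $s'$ and error $\varepsilon/2$.
We obtain a candidate that at least $s$ voters rank first and that loses with probability at least
\begin{align*}
\binom{n_0-s'}{w}\Big/\binom{n_0}{w}-\frac\varepsilon2
&\ge\max\Bigl\{0,\,1-\frac{s'+w}{n_0}\Bigr\}^w-\frac\varepsilon2\\
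&\ge(1-\alpha)^w-\frac{w(w+3)}{n_0}-\frac\varepsilon2\ \ge\ (1-\alpha)^w-\varepsilon .
\end{align*}
The second inequality holds because $z\mapsto\max\{0,z\}^w$ is nondecreasing and $w$-Lipschitz for $z\le1$.
It remains to note that $(1-\alpha)^w\ge\binom{n-s}{w}/\binom nw$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:needed}]
(i) Split the candidates into $w$ groups of size one or two, and elect the majority winner of each group, with ties broken in a fixed way.
A misreport cannot give a voter a better winner in any group.
A candidate ranked first by a majority wins its group.

(ii) Call a candidate \emph{lone} if exactly one voter ranks it first.
Form a graph on the candidates that are ranked first by someone, joining each lone candidate to the other vertex that its voter ranks highest.
Every subgraph has at most as many edges as vertices, and hence has a vertex of degree at most two.
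So the graph has a proper coloring with three colors.
Fix one, draw one of the three colors uniformly, and elect all vertices except the lone candidates of that color.
The committee is nonempty.
With $k$ lone candidates, its expected size is at most $2k/3+(n-k)/2\le2n/3$.

We check the condition of Lemma~\ref{lem:sp} for a single voter, which suffices for committees of variable size as well.
Let $T$ be a nonempty prefix of her true ranking.
Suppose first that $T$ contains the favorite of another voter.
Then either her own favorite is not lone, or $T$ contains both ends of the edge she creates.
In both cases a truthful report ensures that $T$ is met.
Otherwise, a truthful report misses $T$ with probability $1/3$.
Under any report, $T$ contains at most one vertex, and that vertex is lone, so $T$ is missed with probability at least $1/3$. \qed
\end{proof}

\section{Missing proofs in Section~\ref{sec:dist}}

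\begin{proof}[of Lemma~\ref{lem:eq}]
We start with two observations.
First, a configuration induces a mechanism whose voters are the $2n$ labels: each block copies the report of its label, and the outside voters keep a fixed ranking.
This mechanism is strategyproof by Lemma~\ref{lem:sp}.
Apply Lemma~\ref{lem:own} with $U_\ell=\{t_\ell\}$.
Except with probability $n\eta$, every served block owns a member of the committee.
We call such an outcome \emph{regular}.
In a regular outcome at most $w$ blocks are served.

Second, efficiency implies the following in the profile of any configuration.
\begin{quote}
$(*)$ If $c$ is not elected and some voter is not in a served block, then at least $w$ blocks are served.
\end{quote}
Otherwise, some committee contains $c$ together with the best elected candidate of each served block.
It is no worse for the served blocks, and it is strictly better for every other voter.

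(i) Let $\ell$ be the label of $B$, and let $P$ be the set of candidates above $c$ in $\rho_\ell$.
Let $R$ be the profile of $\mathcal B$, and obtain $R'$ by letting the voters of $B$ move $c$ to the first place.
Then $R'$ is a profile of $\mathcal B-B$.
The set $P\cup\{c\}$ is a prefix of both rankings of $B$, so $\mu_R(P\cup\{c\})=\mu_{R'}(P\cup\{c\})$ by Lemma~\ref{lem:sp}.
Therefore
\[
G(\mathcal B-B)-u(\mathcal B,B)=\Pr[\,c\notin f(R')\text{ and }f(R')\text{ meets }P\,].
\]
On this event, $(*)$ shows that at least $w$ blocks of $\mathcal B-B$ are served.
Apply Lemma~\ref{lem:own} to $R'$, now with $U_\ell=\{c,t_\ell\}$ for the label of $B$.
Outside an event of probability $n\eta$, these $w$ blocks and $B$ would each own a member of the committee.
This would require $w+1$ members, so the displayed probability is at most $n\eta$.

(ii) Consider a regular outcome in which $c$ is not elected.
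At most $w$ of the $k>w$ blocks are served, so by $(*)$ exactly $w$ are, and $k-w$ are not.
The irregular outcomes have probability at most $n\eta$, and in them the number of unserved blocks differs from $k-w$ by at most $n$.

(iii) Suppose that $c$ is elected in a regular outcome.
No label owns $c$, so at most $w-1$ blocks are served.
Take their best elected candidates, together with a candidate of $K$ that all labels accept.
A committee containing these is no worse for the served blocks, and it is strictly better for the unserved ones.
Every voter is in a block, so this contradicts efficiency.
Hence $c$ is elected with probability at most $n\eta$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:ub}]
Let $C^*$ be an optimal committee, let $n_C$ be the number of voters whose favorite lies in $C$, and put $V=n-n_{C^*}$.
The proof of Lemma~1 in \cite{source} shows that every committee $C$ satisfies
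\[
\SC(C)\le\SC(C^*)+(n-n_C)\,d_{\max},\qquad\text{and that}\qquad \SC(C^*)\ge Vd_{\min}/2 .
\]
It therefore suffices to prove $\mathbb E[n-n_C]\le(1+H_w)V$.
The voters whose favorite is outside $C^*$ contribute at most $V$.
We show that the others contribute at most $H_wV$ in expectation.

At each step, the mechanism elects a new candidate with probability proportional to its number of first places.
Suppose that $t$ seats remain, and that $k\ge\max\{t,1\}$ members of $C^*$ are not yet elected, with $A$ first places in total.
We claim that the expected number of first places of members of $C^*$ that are never elected is at most
\[
\frac{k-t}{k}A+H_tV,\qquad\text{where }H_0=0 .
\]
This is clear if $t=0$ or $A=0$, and we proceed by induction on $t$.

Suppose that the next winner is in $C^*$.
By the Cauchy--Schwarz inequality, its expected number of first places is at least $A/k$.
If $k\ge2$, the induction hypothesis gives the bound
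\[
\frac{k-t}{k-1}\Bigl(A-\frac Ak\Bigr)+H_{t-1}V=\frac{k-t}{k}A+H_{t-1}V .
\]
If $k=1$, no member of $C^*$ is left, and the last expression is again an upper bound.

If the next winner is outside $C^*$, the induction hypothesis gives a bound that is larger by $A/k$.
This case has probability at most $V/A$, so it adds at most $V/k\le V/t$.
The claim follows, and we apply it with $t=k=w$. \qed
\end{proof}

\end{document}
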